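# Convergence and complexity of mS2GD with the subgradient Barzilai–Borwein step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mS2GD-BB method minimizes a strongly convex objective consisting of $n$ smooth convex losses and a convex regularizer. It computes step sizes from subgradients by the Barzilai–Borwein (BB) formula. We show that its published convergence theorem is false, and we analyze the same formula anew. Let $\kappa$ be the condition number, and suppose that the batch size, inner-loop length and initial step are suitably chosen. The method converges almost surely if the regularizer is finite-valued or the subgradients come from the proximal steps. With those subgradients and a guard against abrupt decreases of the step, it needs $\tilde O((n+\kappa^{7/5})\log(1/\epsilon))$ component gradients for every closed convex regularizer. The guard never acts on objectives with the same smoothness constant as the losses. Without the guard, the bound is $\tilde O((n+\kappa)\log(1/\epsilon))$ on quadratics. The corresponding rate holds asymptotically, almost surely, for twice continuously differentiable losses with a finite polyhedral regularizer and a nondegenerate solution.

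*Keywords:* Stochastic optimization; Mini batches; Barzilai–Borwein method; Variance reduction; Nonsmooth regularization

## 1. Introduction

Many learning problems require minimizing an average of losses plus a nonsmooth penalty. Variance-reduced methods, such as SVRG [2], Prox-SVRG [3] and the mini-batch method mS2GD [4], solve strongly convex problems of this kind at a linear rate, provided that the step size is tuned.

Yang, Wang, Zang and Li [1] proposed mS2GD-BB, which obtains the step from two subgradients by the BB formula [5]. Their Theorem 1 asserts a contraction factor that tends to $1/b$ as the inner loop grows, where $b$ is the batch size. Its proof replaces the step by an upper bound inside a negative term, and the assertion fails (Section 4). The difficulty is that a subgradient BB step has no positive lower bound. Can this step still give a fast method?

The closest results are the following.

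- Tan et al. [6] analyzed SVRG-BB on smooth problems. Their Theorem 3.8 uses inner loops of order $\kappa^3$ and gives the factor $1-\Theta(1/\kappa)$ per epoch.
- Li, Wang and Giannakis [7] rescaled the step and adapted the inner-loop length, which can be of order $\kappa^2$.
- Zhao, Lai and Lim [8] obtained $O((n+\kappa^2)\log(1/\epsilon))$ for a Steffensen–BB rule, and gave a proximal variant.
- Yu et al. [9] and Jin et al. [10] treated composite problems, with steps confined to ranges determined by smoothness constants.

Thus the best published bounds that we know for unclipped BB steps in SVRG-type methods are quadratic in $\kappa$. We know of no valid rate for the subgradient step of [1] with a nonsmooth regularizer.

In this paper we keep that step. We prove almost sure convergence for finite-valued regularizers, and for all closed convex regularizers when the subgradients come from the proximal steps. With these subgradients and a guard, we lower the exponent of $\kappa$ to $7/5$. Without a guard we lower it to $1$, globally on quadratics and asymptotically on nondegenerate polyhedrally regularized problems with $C^2$ losses. The rates hold up to logarithmic factors and require suitable batch sizes and inner-loop lengths.

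Section 2 describes the method, and Section 3 gives the results. Section 4 contains the counterexample, and Section 5 concludes. Proofs are in Appendix A.

## 2. Algorithm

### 2.1. Problem statement

We consider
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F=\frac1n\sum_{i=1}^n f_i .$$
Let $w_*$ be the minimizer and $\delta(w)=P(w)-P(w_*)$.

### 2.2. mS2GD

An epoch with step $\eta$ starts at a snapshot $w_0=x$ and iterates
$$G_t=\nabla F(x)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(x)\big),\qquad w_{t+1}=\operatorname{prox}_{\eta R}(w_t-\eta G_t).$$
The $I_t$ are independent uniform subsets of $\{1,\dots,n\}$ of size $b$. The next snapshot is $w_t$, with $t$ independent and uniform on $\{1,\dots,m\}$. Each proximal step provides, at no further cost, the vector
$$\xi_t=(w_{t-1}-w_t)/\eta-G_{t-1}\in\partial R(w_t).$$
We write $\hat g_t=\nabla F(w_t)+\xi_t\in\partial P(w_t)$.

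### 2.3. mS2GD with BB step size

**Algorithm 1 (mS2GD-BB [1]).** Given $m$, $b$, $\eta_0>0$, $\tilde w_0\neq w_*$ and $g'_0\in\partial P(\tilde w_0)$, repeat for $s=0,1,\dots$:

1. Run an epoch from $\tilde w_s$ with step $\eta_s$ to obtain $\tilde w_{s+1}$. Put $\Delta_s=\tilde w_{s+1}-\tilde w_s$.
2. Select $g'_{s+1}\in\partial P(\tilde w_{s+1})$, using only the past.
3. If $\Delta_s=0$, keep the step. Otherwise set
$$\eta_{s+1}=\frac bm\,\frac{\|\Delta_s\|^2}{\langle\Delta_s,\,g'_{s+1}-g'_s\rangle}.\tag{1}$$

The selection is left open in [1]. The *proximal selection* takes $g'_{s+1}=\hat g_t$ at the final iterate of the epoch. The *guarded* method uses the larger of (1) and $\eta_s/m$.

## 3. Analysis

### 3.1. Assumptions

**Assumption 1.** Each $f_i$ is convex with an $L$-Lipschitz gradient.

**Assumption 2.** $R$ is proper, closed and convex, and $P$ is $\mu$-strongly convex.

Enlarging $L$ if necessary, let $\kappa=L/\mu\ge1$. Put
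$$\alpha=\frac{n-b}{b(n-1)}\le\frac1b,\qquad \bar\eta=\frac b{m\mu},\qquad \delta_s=\delta(\tilde w_s),$$
with $\alpha=0$ if $b=n$.

Strong convexity bounds (1) above by $\bar\eta$. **Throughout, Assumptions 1 and 2 hold and $\eta_0\le\bar\eta$.** Applying (1) to any two distinct points with subgradients gives such an $\eta_0$. If $\nabla P$ is $L$-Lipschitz, then (1) is at least $\bar\eta/\kappa$, so the guard never acts when $m\ge\kappa$.

### 3.2. Main results

**Theorem 1.** *Let $m\ge256\,b\kappa$. Suppose that $R$ is finite-valued and the selection is arbitrary, or that the selection is proximal. Then the unguarded Algorithm 1 satisfies $\tilde w_s\to w_*$ almost surely.*

The next theorem gives the rates. The number $K$ appears only in the analysis.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $m\ge3$ and*
$$K\ge C_0\log^3m,\qquad b\ge K^{10},\qquad m\ge K^{10}b\kappa.\tag{2}$$
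*Define*
$$\gamma=\frac{\log K}{100\log m},\qquad \rho=K^{-\gamma^2/2},\qquad \Omega=\frac{\bar\eta}{\eta_0}+\frac{\|g'_0\|^2}{\mu\delta_0}.$$

*(i) If $b\ge K^{10}(1+\alpha\kappa/\sqrt m)$, then for every $R$ the guarded method with the proximal selection satisfies*
$$\mathbb E\,\delta_s\le(m\Omega)^{2\gamma}\rho^s\delta_0.\tag{3}$$

*(ii) Suppose that $P\in C^2$, $\nabla^2P\preceq LI$, and $H\preceq\nabla^2P\preceq2H$ for a fixed matrix $H$, as holds for quadratics with $\nabla^2P\preceq LI$. Then the unguarded method satisfies (3).*

*(iii) Suppose that $R=R_0+R_1$, where $R_0$ is convex and $R_1$ is finite, convex and polyhedral. Let $\Phi=F+R_0$ be $C^2$ with $\nabla^2\Phi\preceq LI$, and assume $-\nabla\Phi(w_*)\in\operatorname{ri}\partial R_1(w_*)$. Then the unguarded method, with any selection, satisfies $\limsup_s\delta_s^{1/s}\le\rho$ almost surely.*

Part (iii) covers the elastic-net logistic regression problem of [1] under strict complementarity.

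### 3.3. Complexity analysis

An epoch costs at most $n+2bm$ component gradients. If a choice below has $b>n$, repeat each component equally often, which adds $O(b)$ to that cost.

**Corollary 1.** *Let $\chi=7/5$ in the setting of Theorem 2(i), and $\chi=1$ in that of Theorem 2(ii). For suitable $b$ and $m$, the bound $\mathbb E\delta_s\le\epsilon\delta_0$, with $\epsilon\in(0,1)$, is reached with*
$$O\big((n+\kappa^\chi)\log^{O(1)}(2\kappa)\,\log(\Omega/\epsilon)\big)$$
*component gradients. If $n\ge\kappa^{\chi+\varrho}$ for a fixed $\varrho>0$ and $n$ is large enough, another choice gives*
$$O_\varrho\Big(n+\frac{n\log(\Omega/\epsilon)}{\log n}\Big).\tag{4}$$

*Proof.* Take $b=\lceil2K^{10}\kappa^{1/5}\rceil$ in case (i) and $b=\lceil K^{10}\rceil$ in case (ii), with $m=\lceil K^{10}b\kappa\rceil$. In case (i),
$$\alpha\kappa/\sqrt m\le\kappa^{1/2}b^{-3/2}\le\kappa^{1/5},$$
so the batch condition holds. In both cases $bm=O(K^{30}\kappa^\chi)$.

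For the first bound, let $K$ be a large constant times $\log^3(3\kappa)$. Then (2) holds, and (3) requires $O(\log^2m\,\log(m\Omega/\epsilon))$ epochs.

For (4), take $K=n^{\varrho/(30(\chi+\varrho))}$. Then $bm=O(n)$, $\gamma$ is bounded below in terms of $\varrho$, and $\rho\le n^{-c}$ for some $c=c(\varrho)>0$. ∎

Apart from $\Omega$, the bound (4) is that of optimally tuned Prox-SVRG, which Hannah et al. [11] showed to be optimal among oblivious methods in this regime. Here $b$ and $m$ are chosen from $n$ and an upper bound on $\kappa$, without knowing $L$ or $\mu$ separately.

## 4. A counterexample

**Proposition 1.** *For all $b\le n$ and $m\ge2b$, there are a problem with $L=\mu=1$ and a selection such that no realization of the unguarded Algorithm 1 converges to $w_*$.*

*Proof.* Let $f_i(w)=\frac12\|w-(2,0)\|^2$ and let $R$ be the indicator of the unit disc, so that $w_*=(1,0)$. Start at $(1/2,\sqrt3/2)$.

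Let $w$ lie on the unit circle with polar angle in $(0,\pi/3]$, and let $\eta\le1/2$. The point $(1-\eta)w+\eta(2,0)$ has norm in $[1,1+\eta]$. Hence the next iterate lies on the circle with a smaller positive angle, and the second coordinate is multiplied by at least $(1-\eta)/(1+\eta)$.

Select $g'_s=\nabla F(\tilde w_s)+2^s\tilde w_s\in\partial P(\tilde w_s)$. The denominator of (1) is at least $2^s\|\Delta_s\|^2$, so $\eta_{s+1}\le2^{-s}b/m$. The steps are summable, and the second coordinate stays bounded away from zero. ∎

For $b\ge2$ and large $m$, this example satisfies the hypotheses of [1, Theorem 1] and contradicts its conclusion. It also shows that Theorem 1 needs some restriction on $R$ or on the selection.

## 5. Conclusion

With the proximal selection and a guard, the subgradient BB step has complexity subquadratic in $\kappa$ for every closed convex regularizer. Under the structure in Theorem 2(ii) or (iii), the original method needs only nearly linear work in $\kappa$ per epoch, the rate in (iii) being asymptotic.

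We do not recover the factor $1/b$ claimed in [1], and we have not shown that the guard or the exponent $7/5$ is necessary. Our constants and logarithmic powers are too large to guide practical tuning. Tuned accelerated methods [12] remain faster when $\kappa\gg n$.

## Appendix A

Below, $C$ denotes absolute constants that do not depend on $C_0$.

### A1. Technical results

Let $\Pi_\eta x=\operatorname{prox}_{\eta R}(x-\eta\nabla F(x))$. For $\eta L\le1$, the maps $I-\eta\nabla F$ and $\Pi_\eta$ are nonexpansive, and [13, Lemma 2.3] gives
$$\|\Pi_\eta x-y\|^2-\|x-y\|^2\le2\eta\,[P(y)-P(\Pi_\eta x)].\tag{A.1}$$
Strong convexity gives $\|q\|^2\ge2\mu\delta(z)$ for $q\in\partial P(z)$.

**Lemma 1** ([4]; Lemma 2 in [1]). *Given the past, $e_t=G_t-\nabla F(w_t)$ has mean zero and $\mathbb E\|e_t\|^2\le4\alpha L[\delta(w_t)+\delta(x)]$.*

Fix $x\in\operatorname{dom}R$ and $\eta\le1/L$. For $t\ge1$ write $\tau=t\eta$, and define
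$$z_t=\Pi_\eta^tx,\qquad d_t=(z_{t-1}-z_t)/\eta,\qquad p_t=P(x)-P(z_t),\qquad \ell_t=\|z_t-x\|,$$
$$q_t=d_t-\nabla F(z_{t-1})+\nabla F(z_t)\in\partial P(z_t).$$
A *minorant* is an affine function $\psi\le P$. We denote its slope by $v$ and its gap at $x$ by $h=P(x)-\psi(x)$.

In the next lemma, part (a) and the descent inequality (A.2) are known; see [14]. The remaining estimates are discrete forms of classical bounds for gradient flows [15].

**Lemma 2.**

*(a) $\|d_{t+1}\|\le\|q_t\|\le\|d_t\|$, and $\|d_1\|\le\|g\|$ for every $g\in\partial P(x)$.*

*(b) $\tau\|q_t\|^2\le p_t$ and $\frac34\tau^2\|q_t\|^2\le\ell_t^2\le2\tau p_t$.*

*(c) For every minorant, $\|q_t\|^2\le\|v\|^2+2h/\tau$ and $p_t\le2h+2\tau\|v\|^2$.*

*Proof.* (a) The vector $\eta q_t$ is the difference of the images of $z_{t-1}$ and $z_t$ under $I-\eta\nabla F$, so $\|q_t\|\le\|d_t\|$. If $g\in\partial P(z)$, then $z=\operatorname{prox}_{\eta R}(z-\eta\nabla F(z)+\eta g)$, whence $\|\Pi_\eta z-z\|\le\eta\|g\|$.

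(b) Convexity and smoothness give
$$P(z_{t-1})-P(z_t)\ge\eta\langle q_t,d_t\rangle+\frac{\|d_t-q_t\|^2}{2L}\ge\frac\eta2\big(\|d_t\|^2+\|q_t\|^2\big).\tag{A.2}$$
Summation yields $p_t\ge\tau\|q_t\|^2$ and $\ell_t^2\le\tau\eta\sum_{j\le t}\|d_j\|^2\le2\tau p_t$. Summing (A.1) over the first $t-1$ steps, with $y=z_t$, gives
$$\ell_t^2\ge\eta^2\|d_t\|^2+2\eta\sum_{j=1}^{t-1}[P(z_j)-P(z_t)]\ge\eta^2(t^2-t+1)\|q_t\|^2\ge\tfrac34\tau^2\|q_t\|^2.$$

(c) We have
$$p_t\le h+\langle v,x-z_t\rangle\le h+\frac\tau2\|v\|^2+\frac\eta2\sum_{j\le t}\|d_j\|^2.$$
Comparing with the sum of (A.2) proves the first bound. The second follows from $p_t\le h+\|v\|\sqrt{2\tau p_t}$. ∎

The following comparison of two step sizes uses the interpolation argument of [16, Chapter 4].

**Lemma 3.** *Let $\eta'\le\eta''\le1/L$, $q\in\partial P(z)$, $1\le k\le m$ and $l=\lceil k\eta'/\eta''\rceil$. Then*
$$\|\Pi_{\eta'}^kz-\Pi_{\eta''}^lz\|\le3\sqrt m\,\eta''\|q\|.$$

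*Proof.* Put $x_i=\Pi^i_{\eta'}z$ and $y_j=\Pi^j_{\eta''}z$. Let $D$ be the bilinear interpolant of $\|x_i-y_j\|^2$ at the nodes $(i\eta',j\eta'')$. Let $A'$ and $A''$ be the linear interpolants of $P(x_i)$ and $P(y_j)$.

On the cell with upper corner $(i\eta',j\eta'')$, inequality (A.1) gives
$$\partial_1D(\theta,\theta)\le2[A''(\theta)-P(x_i)],\qquad \partial_2D(\theta,\theta)\le2[A'(\theta)-P(y_j)].$$
Their sum is at most $2[P(x_{i-1})-P(x_i)]+2[P(y_{j-1})-P(y_j)]$. Integrating along the diagonal,
$$D(k\eta',k\eta')\le2\eta'[P(z)-P(x_k)]+2\eta''[P(z)-P(y_l)]\le4m\eta''^2\|q\|^2.$$
The last step uses $q\in\partial P(z)$ and Lemma 2(a). The left side is a convex combination of $\|x_k-y_{l-1}\|^2$ and $\|x_k-y_l\|^2$, and $\|y_l-y_{l-1}\|\le\eta''\|q\|$. The claim follows. ∎

Now run all $m$ stochastic steps from $x$, and put
$$u_t=w_t-z_t,\qquad \phi_t=\nabla F(w_t)-\nabla F(z_t),\qquad \bar u_t=u_t-\eta\phi_t,$$
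$$B_t=P(w_t)-P(z_t)-\langle q_t,u_t\rangle\ge0,\qquad N_t=B_t+\|u_t\|^2/\tau.$$
Write $\delta=\delta(x)$, $T=m\eta$, $M=16\eta\alpha L\delta$ and $U=\sqrt{TM}$.

**Lemma 4.** *Let $\eta L\le1/16$. Then*
$$\delta(w_t)\le\delta-\tfrac34p_t+N_t,\qquad \eta(\hat g_t-q_t)=\bar u_{t-1}-\bar u_t-\eta e_{t-1}.\tag{A.3}$$
*For each $t\le m$, both $\mathbb E\|u_t\|^2$ and $\mathbb E\|\bar u_t\|^2$ are at most $U^2$. For $t$ uniform on $\{1,\dots,m\}$,*
$$\mathbb EN_t\le2M,\qquad \mathbb E\langle\hat g_t-q_t,u_t\rangle\le M,\qquad \mathbb E\|\hat g_t-q_t\|^2\le2M/\eta.$$

*Proof.* The inequality in (A.3) follows from $\langle q_t,u_t\rangle\le\tau\|q_t\|^2/4+\|u_t\|^2/\tau$ and Lemma 2(b).

Let $\zeta_t=q_t-\nabla F(z_t)\in\partial R(z_t)$. Subtracting the two recursions gives
$$u_t+\eta(\xi_t-\zeta_t)=\bar u_{t-1}-\eta e_{t-1},$$
which is the identity in (A.3).

Monotonicity gives $\langle u_t,\xi_t-\zeta_t\rangle\ge0$, and cocoercivity gives $\langle u_t,\phi_t\rangle\ge2\eta\|\phi_t\|^2$. Therefore $\|u_t+\eta(\xi_t-\zeta_t)\|^2$ dominates both $\|u_t\|^2$ and
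$$\|\bar u_t\|^2+\eta\langle\hat g_t-q_t,u_t\rangle+\tfrac12\eta^2\|\hat g_t-q_t\|^2.$$
Its expectation equals $\mathbb E\|\bar u_{t-1}\|^2+\eta^2\mathbb E\|e_{t-1}\|^2$.

Let $M_0=\max_{1\le k\le m}\frac\eta k\sum_{j<k}\mathbb E\|e_j\|^2$. Telescoping from $\bar u_0=0$ bounds $\mathbb E\|u_k\|^2$ and $\mathbb E\|\bar u_k\|^2$ by $k\eta M_0$, and gives
$$\sum_{t\le k}\mathbb E\langle\hat g_t-q_t,u_t\rangle\le kM_0,\qquad \sum_{t\le k}\mathbb E\|\hat g_t-q_t\|^2\le2kM_0/\eta.$$
Since $B_t\le\langle\hat g_t-q_t,u_t\rangle$, we also have $\sum_{t\le k}\mathbb EN_t\le2kM_0$. Lemma 1 and (A.3) now give $M_0\le8\eta\alpha L(\delta+M_0)$, so $M_0\le M$. ∎

For the last lemma, list the inner iterates of all epochs consecutively as $x_0,x_1,\dots$. Let step $k$ use the step size $\eta_{(k)}$ and the estimate $G_{(k)}$. Put $D_k=(x_{k-1}-x_k)/\eta_{(k)}$, so that $D_k-G_{(k)}\in\partial R(x_k)$.

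**Lemma 5.** *Under the hypotheses of Theorem 1, every realization with $\sum_s\eta_s<\infty$ has $D_k\to0$ and $x_k\to w_*$.*

*Proof.* Monotonicity of $\partial R$ gives
$$\langle D_{k+1},D_{k+1}-D_k\rangle\le\langle D_{k+1},G_{(k+1)}-G_{(k)}\rangle.\tag{A.4}$$
In particular, $\|D_{k+1}\|\le\|D_k\|+\|G_{(k+1)}-G_{(k)}\|$. Comparing both estimates with the full gradient at the snapshot of step $k$ gives
$$\|G_{(k+1)}-G_{(k)}\|\le2Lm\,\eta_{(k)}\max_{j\le k}\|D_j\|.$$
Hence $D_k$ is bounded and these differences are summable. It follows that $x_k\to\bar w$, $G_{(k)}\to\nabla F(\bar w)$ and $\|D_k\|\to V$ for some $\bar w$ and $V$. By (A.4), $D_{k+1}-D_k\to0$.

The vector $\hat D_k=D_k-G_{(k)}+\nabla F(x_k)=D_k+o(1)$ lies in $\partial P(x_k)$. If $V=0$, then $0\in\partial P(\bar w)$ and we are done.

Suppose that $V>0$. Put $\Theta_k=\sum_{j>k}\eta_{(j)}$ and $y_k=(x_k-\bar w)/\Theta_k$, so that $\|y_k\|\le V+o(1)$. Sum the inequalities $P(x_{j-1})-P(x_j)\ge\eta_{(j)}\langle\hat D_j,D_j\rangle$ over $j>k$ and use lower semicontinuity. For every $g\in\partial P(x_k)$ this gives
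$$\langle g,y_k\rangle\ge[P(x_k)-P(\bar w)]/\Theta_k\ge V^2-o(1).\tag{A.5}$$
Taking $g=\hat D_k$ shows that $y_k-D_k\to0$.

Under either hypothesis of Theorem 1, the selected subgradients are bounded. Let $(\bar g,\bar D)$ be a limit point of the pairs $(g'_s,D_k)$, where $k$ is the index of the snapshot $\tilde w_s$. Then $\bar g\in\partial P(\bar w)$, and (A.5) gives $\langle\bar g,\bar D\rangle\ge V^2$. The monotonicity inequality $\langle\hat D_k-\bar g,y_k\rangle\ge0$ gives the reverse bound. Thus $\langle g'_s,D_k\rangle\to V^2$.

An epoch has at most $m$ steps, so $\Delta_s=-\tau_s(D_k+o(1))$, where $\tau_s\ge\eta_s$ is the sum of its step sizes. The denominator of (1) is therefore $o(\tau_s)$, while $\|\Delta_s\|^2=\tau_s^2(V^2+o(1))$. This forces $\eta_{s+1}/\eta_s\to\infty$, contradicting summability. ∎

### A2. Proof of Theorem 1

By Lemma 2(b), $p_t\ge2\mu\tau(\delta-p_t)$, so $p_t\ge\frac23\min\{1,\mu\tau\}\delta$. The mean of $p_t$ over $t$ is thus at least $\frac13\min\{1,\mu T\}\delta$.

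Since $\mu T\le b$ and $b\alpha\le1$, we have $\eta\alpha L\le(\kappa/m)\min\{1,\mu T\}$. Lemma 4 gives
$$\mathbb E[\delta_{s+1}\mid\text{past}]\le\big(1-\tfrac18\min\{1,\mu m\eta_s\}\big)\delta_s.$$
Almost surely, $\delta_s$ converges and $\sum_s\min\{1,\mu m\eta_s\}\delta_s<\infty$. A positive limit would imply $\sum_s\eta_s<\infty$. Lemma 5 would then give $\hat D_k\to0$, and hence $\delta(x_k)\le\|\hat D_k\|^2/(2\mu)\to0$, a contradiction. Strong convexity completes the proof. ∎

### A3. Contraction over one epoch

**Proposition 2.** *Assume (2). Let the steps depend only on the past and satisfy*
$$\eta_s/m\le\eta_{s+1}\le\bar\eta,\qquad m\eta_{s+1}S_s\ge b\|\Delta_s\|^2,\tag{A.6}$$
*in one of the following cases:*

*(A) $S_s=8\big[P(\tilde w_s)+P(\tilde w_{s+1})-2P\big(\tfrac12(\tilde w_s+\tilde w_{s+1})\big)\big]$;*

*(B) $S_s=\langle\Delta_s,g'_{s+1}-g'_s\rangle$, the selection is proximal, and $b\ge K^{10}(1+\alpha\kappa/\sqrt m)$.*

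*Then (3) holds.*

*Proof.* Condition on the state $(x,\eta,g)$ at the start of an epoch, where $g$ is the selected subgradient. Primes refer to the next state. Write $\Delta=w_t-x$ and $r=\eta/\eta'\le m$. Put
$$\sigma=\frac T{4K},\qquad \nu=\sqrt{\frac{\alpha\kappa}m},\qquad \Lambda=\sqrt{1+\alpha\kappa}.$$
By (2), $\nu\le K^{-5}/b$ and $\gamma\le10^{-3}$. In case (B) we also have $\Lambda\nu\le K^{-10}b$.

**Step 1: the potential.** For a minorant with slope $v$ and gap $h$, define
$$a=\|v\|^2+\frac h\sigma+\frac{\|g\|^2}{K^4\Lambda^2}+\frac{K^4\Xi}b,\qquad \Xi=\frac1{mT}\sum_{t=1}^m\langle g,x-z_t\rangle_+ .$$
By Lemma 2(a), $\Xi\le\|g\|^2$. In case (A), omit the last two terms of $a$ and every estimate concerning them.

Let $a_*$ be the infimum of $a$ over minorants, and set
$$W=\delta^{1-\gamma}(a_*\eta^{-\gamma})^\gamma.$$
We show that $\mathbb EW'\le\rho W$. If $\delta=0$, the epoch stays at $w_*$ and this is trivial. Otherwise fix a minorant, and put
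$$X=\delta(w_t)/\delta,\qquad Y=r^\gamma a'_*/a.$$
It suffices to prove $\mathbb E[X^{1-\gamma}Y^\gamma]\le\rho$ and then take the infimum over minorants.

From $\delta\le h+\|v\|\sqrt{2\delta/\mu}$ we get $\delta\le2h+2\|v\|^2/\mu$. Together with $\mu T\le b$, $M=16\nu^2T\mu\delta$ and Lemma 2, this gives
$$\mu\delta\le2ba,\qquad U\le T\sqrt a,\qquad p_t\le2Ta,\qquad \ell_t\le2T\sqrt a.\tag{A.7}$$
Let $t_0=\lceil m/K\rceil$. By Lemma 2(c), $\|q_t\|^2\le ma$ for all $t\ge 1$, and $\|q_t\|^2\le a$ for $t\ge t_0-1$.

**Step 2: cancellation of the subgradient noise (case (B)).** The vector $\hat g_t-q_t$ may be large, but by (A.3) its partial sums have small means. Let $y_{t_0},\dots,y_m$ be deterministic points such that, for some $\lambda\ge0$,
$$\|y_t-z_t\|\le\lambda,\qquad \|y_t-y_{t-1}\|\le\|z_t-z_{t-1}\|,\qquad P(y_t)\le P(z_t)+\lambda\sqrt a.$$
We claim that
$$\frac1m\sum_{t=t_0}^m\mathbb E\langle\hat g_t,w_t-y_t\rangle_+\le C\sqrt a\,(\lambda+U).\tag{A.8}$$

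By convexity,
$$\langle\hat g_t,w_t-y_t\rangle\ge P(w_t)-P(y_t)\ge-\sqrt a\,(\|u_t\|+\lambda).$$
It therefore suffices to prove (A.8) without positive parts. With $f_t=z_t-y_t$,
$$\langle\hat g_t,w_t-y_t\rangle=\langle\hat g_t-q_t,u_t\rangle+\langle q_t,u_t+f_t\rangle+\langle\hat g_t-q_t,f_t\rangle.$$
The first term is nonnegative and contributes at most $M=U^2/T\le U\sqrt a$. The second contributes at most $\sqrt a\,(U+\lambda)$. By (A.3) and summation by parts, the third contributes
$$\frac1T\sum_{t=t_0}^m\langle\mathbb E\bar u_{t-1}-\mathbb E\bar u_t,f_t\rangle\le\frac UT\,(2\lambda+2T\sqrt a)\le2\sqrt a\,(\lambda+U).$$
This proves (A.8).

We use (A.8) in two ways. The first is $y_t=x$, with $\lambda=2T\sqrt a$. For the second, let $\eta^{(j)}=2^j\eta/m$ for those integers $j\ge0$ with $\eta^{(j)}\le2\bar\eta$, and put $T_j=m\eta^{(j)}$. For $1\le l\le m$, the points $y_t=\Pi^l_{\eta^{(j)}}z_t$ satisfy the hypotheses with $\lambda=T_j\sqrt a$, by nonexpansiveness and Lemma 2. Define
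$$Z_{t,j}=\frac1m\sum_{l=1}^m\langle\hat g_t,w_t-\Pi^l_{\eta^{(j)}}z_t\rangle_+ .$$

**Step 3: the good event.** Let $\mathcal G$ be the event on which
$$t\ge t_0,\qquad \delta(z_t)\ge\delta/K,\qquad N_t\le KM,\qquad \|\hat g_t-q_t\|^2\le K\alpha\kappa\mu\delta,$$
and, in case (B),
$$\langle g,x-z_t\rangle\le KT\Xi,\qquad \langle\hat g_t,\Delta\rangle\le KTa,\qquad \sum_j\frac{(1+j)^{-2}Z_{t,j}}{\sqrt a\,(T_j\sqrt a+U)}\le K.$$

By Markov's inequality, Lemma 4 and (A.8), the probability that a condition other than $\delta(z_t)\ge\delta/K$ fails is at most $C/K$. We always have $X\le1+N_t/\delta$. If $\delta(z_t)<\delta/K$, then the bound
$$\langle q_t,u_t\rangle\le\tau\|q_t\|^2/K+K\|u_t\|^2/\tau$$
gives $X\le2/K+KN_t/\delta$. Since $\mathbb EN_t\le32K^{-10}\delta$, we obtain
$$\mathbb E[X\mathbf 1_{\mathcal G^c}]\le C/K.\tag{A.9}$$

The tangent minorant at $z_t$ has slope $q_t$ and gap $B_t$ at $w_t$. Hence
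$$a'_*\le\|q_t\|^2+\frac{rB_t}\sigma+\frac{\|\hat g_t\|^2}{K^4\Lambda^2}+\frac{K^4\Xi'}b.\tag{A.10}$$
Lemma 4 and (A.7) give $\mathbb EB_t/\sigma\le Ca$ and $\mathbb E\|\hat g_t\|^2\le Cma$. Since $\Xi'\le\|\hat g_t\|^2$ and $r\le m$, it follows that
$$\mathbb EY\le Cm^2.\tag{A.11}$$

On $\mathcal G$ we have $\mu\delta\le K\|q_t\|^2/2$. Thus $Q=\|q_t\|^2/a\in(0,1]$, and
$$N_t\le8K^2\nu^2T\|q_t\|^2,\qquad \max\{\|u_t\|,U\}\le3K\nu T\|q_t\|,\qquad \|\hat g_t\|\le2K\Lambda\|q_t\|.\tag{A.12}$$
Since $\tau\ge T/K$ and $\nu\le K^{-5}$, Lemma 2(b) and (A.3) now give
$$\|\Delta\|\ge\frac{T\|q_t\|}{2K},\qquad X\le1\qquad\text{on }\mathcal G.$$

**Step 4: the new step on $\mathcal G$.** By (A.6),
$$r\le\frac{TS}{b\|\Delta\|^2},\qquad\text{so}\qquad rQ\le\frac{4K^2S}{bTa}.$$

In case (A), subtracting the tangent minorant at $z_t$ from $P$ leaves $S$ unchanged and makes the midpoint value nonnegative. Therefore
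$$S\le8(p_t+\|q_t\|\ell_t+B_t)\le CTa.$$
In case (B),
$$S=\langle\hat g_t,\Delta\rangle+\langle g,x-z_t\rangle-\langle g,u_t\rangle\le(K+K^{-3}b+3K^3\Lambda\nu)Ta\le CK^{-3}bTa.$$
In both cases,
$$rQ\le C/K.\tag{A.13}$$

In case (B) we also have $S\le(\|g\|+\|\hat g_t\|)\|\Delta\|\le3K^2\Lambda\sqrt a\,\|\Delta\|$, and hence $r\sqrt Q\le6K^3\Lambda/b$. With (A.12), this gives
$$U\le18K^4(\Lambda\nu/b)\,T'\sqrt a\le T'\sqrt a.\tag{A.14}$$

**Step 5: the new potential on $\mathcal G$.** By (A.12) and (A.13), the first three terms of (A.10) sum to at most $(Q+C/K)a$.

For the fourth term, take the least $j\ge0$ with $\eta'\le\eta^{(j)}$. Then $\eta^{(j)}<2\eta'$. For $1\le k\le m$ and $l=\lceil k\eta'/\eta^{(j)}\rceil$, nonexpansiveness and Lemma 3 give
$$\|\Pi^k_{\eta'}w_t-\Pi^l_{\eta^{(j)}}z_t\|\le\|u_t\|+6T'\|q_t\|/\sqrt m.$$
Each $l$ arises from at most two values of $k$. Consequently,
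$$\Xi'\le\frac{2Z_{t,j}}{T'}+\|\hat g_t\|\Big(\frac{\|u_t\|}{T'}+\frac{6\|q_t\|}{\sqrt m}\Big)\le\big[6K(1+j)^2+6K^2\Lambda\nu\,rQ+24K\big]a.$$
Here we used the definition of $\mathcal G$, (A.12), (A.14) and $\Lambda\le2\sqrt m$. Thus $K^4\Xi'/b\le CK^{-4}(1+j)^2a$.

Since $r\le2m\,2^{-j}$, we have
$$(1+j)^2r^\gamma\le Cm^\gamma\gamma^{-2}\le Cm^\gamma K.$$
Also $r^\gamma Q\le(rQ)^\gamma$. Combining these estimates gives
$$Y\le(C/K)^\gamma+Cm^\gamma/K\qquad\text{on }\mathcal G.\tag{A.15}$$

**Step 6: conclusion.** On $\mathcal G$, use (A.15) and $X\le1$. On its complement, use Hölder's inequality with (A.9) and (A.11). Since $m^\gamma=K^{1/100}$, for large $C_0$ we obtain
$$\mathbb E[X^{1-\gamma}Y^\gamma]\le\big[(C/K)^\gamma+Cm^\gamma/K\big]^\gamma+(C/K)^{1-\gamma}(Cm^2)^\gamma\le K^{-3\gamma^2/4}+CK^{-0.9}.$$
By (2), $\gamma^2\ge10^{-4}(C_0/K)^{2/3}$, while
$$\rho-K^{-3\gamma^2/4}\ge K^{-0.01}\gamma^2/4.$$
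The expectation is therefore at most $\rho$ when $C_0$ is large enough. Hence $\mathbb EW_s\le\rho^sW_0$.

Finally, (A.7) gives $\delta_s\le(2b/\mu)^\gamma\bar\eta^{\gamma^2}W_s$. At $s=0$, the constant minorant $P(w_*)$ gives
$$a_*\le\frac{4K\delta_0}{m\eta_0}+2\|g'_0\|^2\le\frac{\mu\delta_0}{2b}\,m\Omega.$$
Thus $\mathbb E\delta_s\le(m\Omega)^\gamma\Omega^{\gamma^2}\rho^s\delta_0$, which implies (3). ∎

### A4. Proof of Theorem 2

Part (i) is case (B) of Proposition 2.

For (ii), let $\varphi(\theta)=P(\tilde w_s+\theta\Delta_s)$ on $[0,1]$. The denominator of (1) is $\int_0^1\varphi''$, and
$$\varphi(0)+\varphi(1)-2\varphi(1/2)\ge\tfrac14\min\varphi''.$$
Hence (A.6) holds in case (A) whenever
$$\max\varphi''\le2\min\varphi''\qquad\text{and}\qquad\max\varphi''\le L\|\Delta_s\|^2.\tag{A.16}$$
The hypotheses of (ii) imply (A.16).

For (iii), we first show that the iterates identify the active face. The argument follows the usual pattern for proximal methods, as in [17], with Lemma 5 replacing a lower bound on the steps.

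By Theorem 1, the snapshots converge to $w_*$ almost surely. Nonexpansiveness of the proximal map and Assumption 1 give $\|w_t-w_*\|\le4^t\|\tilde w_s-w_*\|$ within an epoch. So $x_k\to w_*$ and $G_{(k)}\to\nabla F(w_*)$.

Let $\mathcal C=\nabla\Phi(w_*)+\partial R_1(w_*)$ and $\mathcal V=\operatorname{span}\mathcal C$. By nondegeneracy, $\mathcal C$ contains a ball of $\mathcal V$ centered at $0$, of some radius $2c>0$. For $w$ near $w_*$, the set $\partial R_1(w)$ consists of the maximizers of $\langle\cdot,w-w_*\rangle$ over $\partial R_1(w_*)$.

Let $y_k$ be the projection of $x_k-w_*$ onto $\mathcal V$. Up to $o(1)$, the vector $D_k$ is a maximizer of $\langle\cdot,y_k\rangle$ over $\mathcal C$. For large $k$ with $y_k\ne0$, it follows that
$$\langle D_k,y_k\rangle\ge c\|y_k\|,\qquad \|y_{k-1}\|\ge\|y_k\|+c\,\eta_{(k)}.$$
Thus $y_k$ either vanishes for all large $k$ or is nonzero for all large $k$. In the second case the steps are summable and $\|D_k\|\ge c$, contradicting Lemma 5.

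Eventually, then, $\Delta_s\perp\mathcal V$ and $R_1$ is affine between consecutive snapshots. The selected subgradients of $R_1$ differ by elements of $\mathcal V$, so they contribute nothing to (1). The denominator of (1) is again $\int_0^1\varphi''$, with
$$\varphi''=\langle\Delta_s,\nabla^2\Phi\,\Delta_s\rangle\ge\mu\|\Delta_s\|^2.$$
Continuity of $\nabla^2\Phi$ at $w_*$ gives (A.16) for all large $s$.

For each $s_0$, consider an auxiliary process that uses the same random choices and follows Algorithm 1 through the choice of $\eta_{s_0}$. Afterwards it replaces any step violating (A.6), in case (A), by $\bar\eta$. This replacement satisfies (A.6) by strong convexity.

Apply Proposition 2 conditionally from epoch $s_0$. Markov's inequality and the Borel–Cantelli lemma give $\limsup_s\delta_s^{1/s}\le\rho$ almost surely for each auxiliary process. Almost every realization of Algorithm 1 coincides with one of these countably many processes, which proves (iii). ∎
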